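# Wavelet invariants and signal recovery for multi-reference alignment with unknown dilations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a compactly supported signal from $M$ randomly translated and dilated copies observed in white noise of level $\sigma$. Existing estimators either retain a bias or require uniformly distributed dilations. We remove both restrictions. For any known dilation distribution, we construct exactly unbiased estimators of the wavelet invariants and the power spectrum, with the optimal high-noise error $\sigma^2/\sqrt M$. For arbitrary unknown distributions, we estimate the wavelet invariants at rate $M^{-1/2}$ simultaneously at all scales. The same estimator recovers the Fourier transform, phase included, at this rate on every bounded band, up to translation. Finally, suppose translations and dilations are independent and the support of the signal meets both sides of the origin. Then two moments determine the signal, and the sample complexity of full recovery is $\sigma^4$ even though both distributions are unknown.

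*Keywords:* multi-reference alignment, method of invariants, wavelets, dilations, Mellin transform.

## 1 Introduction

Noisy dilation multi-reference alignment (MRA) asks for a signal given many copies of it, each shifted, rescaled and corrupted by noise. We use the following model, where $I=[-\frac12,\frac12]$.

**Model 1 (Noisy dilation MRA).** Let $f\in L^2(\mathbb R)$ be real, nonzero and compactly supported. We observe
$$y_j=h_j+\varepsilon_j,\qquad h_j(x)=\frac1{a_j}f\Big(\frac{x-t_j}{a_j}\Big),\qquad a_j=1-\tau_j,\qquad 1\le j\le M,$$
where:

- (i) each $h_j$ is supported in $I$;
- (ii) the pairs $(t_j,\tau_j)$ are independent copies of a pair $(t,\tau)$ with $|\tau|\le\frac12$, $\mathbb E\tau=0$ and $\operatorname{Var}\tau=\eta^2$;
- (iii) the $\varepsilon_j$ are white noises on $I$ of variance $\sigma^2$, independent of each other and of the pairs.

The case $\tau=0$ is classic MRA, a standard simplified model for cryo-electron microscopy. In its discrete version, a generic signal requires order $\sigma^6$ samples when the shifts are uniform [4, 5], and order $\sigma^4$ when they are aperiodic [6]. Al-Ghattas, Little, Sanz-Alonso and Sweeney [7] recover compactly supported functions from two moments by means of Kotlarski's identity [8]. These results do not allow dilations.

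Hirn and Little [1] introduced Model 1, with $\tau$ symmetric, and proposed the wavelet invariants $(Sf)(\lambda)=\|f*\psi_\lambda\|_2^2$. Their main result [1, Proposition 5.1 and Corollary 5.1] assumes that $\sigma$ and the moments of $\tau$ up to an even order $k$ are known. It estimates $(Sf)(\lambda)$, for each $\lambda$, with an error of order
$$\eta^{k+2}\|f\|_1^2+\frac{\eta\|f\|_1^2+\sigma\|f\|_1+\sigma^2}{\sqrt M}.\tag{1}$$
The first term does not vanish as $M\to\infty$, and its constant grows factorially in $k$. They asked whether unbiased estimators exist. They also asked whether the moments of $\tau$ can be estimated when translations and noise are both present.

Subsequent work treats uniformly distributed $\tau$. For that distribution and $\sigma\geq1$, Hirn and Little [2] obtain mean squared error $(\sigma^4/M)^{2/3}$ for the power spectrum and $\sigma^4/M$ for the wavelet invariants, on bounded frequency intervals. Yin, Little and Hirn [3] obtain $(\sigma^6/M)^{2/3}$ for the bispectrum, which they invert numerically. Both papers fit the parameter $\eta$ by optimization when it is unknown. Learning a general dilation distribution, and unbiasing for it, are left open in [3].

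This article proves three results for arbitrary dilation distributions.

1. If the distribution is known, the wavelet invariants and the power spectrum have exactly unbiased estimators, with optimal dependence on $M$ and $\sigma$ at high noise (Section 3).
2. If nothing is known about the distribution of $(t,\tau)$, then for every signal the wavelet invariants can be estimated at rate $M^{-1/2}$ in the supremum norm over all $\lambda>0$. The same rate holds for each moment of $\tau$, and for $\widehat f$ on bounded bands up to translation. This is our main result, Theorem 4.1.
3. If $t$ and $\tau$ are independent and the support of $f$ meets both sides of the origin, then order $\sigma^4$ samples suffice to recover $f$, with both distributions unknown (Section 5).

### 1.1 Notation

We write $\widehat f(\omega)=\int f(x)e^{-i\omega x}dx$. The power spectrum is $Pf=|\widehat f|^2$, and the bispectrum is $(Bf)(\omega,\xi)=\widehat f(\omega)\widehat f(\xi)\widehat f(-\omega-\xi)$. A generic observation is $y=h+\varepsilon$, and $\langle s\rangle=1+|s|$. The law of $a=1-\tau$ is $\rho$, and $\mu(s)=\mathbb E\,a^s$. Every law on $[\frac12,\frac32]$ with mean one satisfies
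$$|\mu(s)|\le 2^{|\operatorname{Re}s|},\qquad \mu(n)\ge1\quad(n=0,1,2,\dots),\qquad |\mu(s)|\ge\tfrac15\quad(|\operatorname{Im}s|\le2).\tag{2}$$
Indeed, $\mu(x)\ge1$ for real $x\notin(0,1)$ by Jensen's inequality, and $\mu(x)\ge\frac12$ on $[0,1]$. Since $\log a$ lies in an interval of length $\log3$, we also have $|\mu(x+iv)|\ge\mu(x)\cos(\log3)$ for $|v|\le2$.

## 2 The method of invariants

This section expresses the wavelet invariants through quantities that dilations merely rescale, and then removes the additive noise. Both lemmas are proved in Appendix A.

### 2.1 Wavelet invariants

Let $\psi\in L^1\cap L^2$ be a wavelet with $\|\psi\|_2=1$, and let $\psi_\lambda(x)=\lambda^{1/2}\psi(\lambda x)$. Put
$$r(u)=\frac1{2\pi}\int|\widehat\psi(\omega)|^2\cos(\omega u)\,d\omega,\qquad Q_f[g]=\iint g(|x-x'|)f(x)f(x')\,dx\,dx'.$$
Plancherel's theorem and a change of variables give
$$(Sf)(\lambda)=Q_f[r(\lambda\,\cdot)],\qquad (Pf)(\omega)=Q_f[\cos(\omega\,\cdot)],\qquad Q_h[g]=Q_f[g(a\,\cdot)].\tag{3}$$
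We assume the following throughout.

**Condition 2.1.** The function $r$ is entire, and for some $\theta\in(0,\frac\pi2)$ it satisfies $|r(u)|\le C/\langle u\rangle$ when $|\arg u|\le\theta$.

The Morlet wavelet used in [1] satisfies this for every $\theta<\pi/4$, because its $r$ is a finite combination of functions $e^{-u^2/4}\cos(cu)$.

**Lemma 2.1.** For $0<\gamma<\frac12$ there are functions $w_\pm$ with $|w_\pm(v)|\le Ce^{-\theta|v|}$ such that, for $u>0$,
$$r(u)=\int w_-(v)u^{-\gamma+iv}dv=1+\int w_+(v)u^{\gamma+iv}dv .$$

### 2.2 Mellin invariants

For $s\in H=\{\operatorname{Re}s>-\frac25\}$ and integers $j,k\ge0$, define
$$q_f(s)=Q_f[u^s],\qquad b_f(j,k)=\iiint(x_1-x_3)^j(x_2-x_3)^kf(x_1)f(x_2)f(x_3)\,dx .$$
These quantities are translation invariant and satisfy
$$q_h(s)=a^sq_f(s),\qquad b_h(j,k)=a^{j+k}b_f(j,k).$$

Since $\mathbb Ea=1$, the support of $f$ has diameter at most one. Hence $b_f$ is bounded, and $q_f$ is bounded and holomorphic on $H$. Also $q_f(\bar s)=\overline{q_f(s)}$. Finally, $q_f\not\equiv0$, because it is a Mellin transform of the autocorrelation of $f$, which is continuous and positive at the origin.

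Lemma 2.1 with $\gamma=\frac14$ and Taylor expansion give
$$(Sf)(\lambda)=\int w_-(v)\lambda^{-\frac14+iv}q_f(-\tfrac14+iv)\,dv=q_f(0)+\int w_+(v)\lambda^{\frac14+iv}q_f(\tfrac14+iv)\,dv,\tag{4}$$
$$(Pf)(\omega)=\sum_n\frac{(-1)^n\omega^{2n}}{(2n)!}q_f(2n),\qquad (Bf)(\omega,\xi)=\sum_{j,k}\frac{(-i\omega)^j(-i\xi)^k}{j!\,k!}b_f(j,k).\tag{5}$$

### 2.3 Additive noise

The noise is removed by multiple Wiener–Itô integrals [12].

**Lemma 2.2.** For each $K\in L^2(I^n)$ there is a statistic $W_n(K;y)$, linear in $K$ and defined without reference to $\sigma$, such that
$$\mathbb E[W_n\mid h]=\int K\,h^{\otimes n},\qquad \mathbb E[|W_n|^2\mid h]\le n!\,(\|h\|_2^2+\sigma^2)^n\|K\|_2^2 .$$
Moreover, $\operatorname{Var}[W_2\mid h]\le(4\sigma^2\|h\|_2^2+2\sigma^4)\|K\|_2^2$.

The lemma extends to a family of kernels $K_s$ with $\int\|K_s\|_2^2\,dm(s)<\infty$. Expand the family in an orthonormal basis of $L^2(m)$ and apply $W_n$ to each coefficient. This gives an unbiased $L^2(m)$-valued statistic, and the second moment bound holds with that integral in place of $\|K\|_2^2$. Note also that $\|h\|_2^2\le2\|f\|_2^2$.

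## 3 Unbiasing for a known dilation distribution

We first remove the bias term from (1) when $\rho$ is given.

**Theorem 3.1.** Assume Model 1 with $\rho$ known. For every $\lambda>0$ and $\omega\in\mathbb R$ there are exactly unbiased estimators of $(Sf)(\lambda)$ and $(Pf)(\omega)$ with root mean squared error at most
$$C\,\frac{\eta\|f\|_2^2+\sigma\|f\|_2+\sigma^2}{\sqrt M}.\tag{6}$$
The constant depends only on $(\psi,\lambda)$, respectively on $\omega$, and is bounded on bounded sets of $\lambda$ and $\omega$. If
$$\int\frac{\langle v\rangle e^{-\theta|v|}}{|\mu(-\gamma+iv)|}\,dv<\infty\quad\text{for some }\gamma\in(0,\tfrac12),\tag{7}$$
then one constant $C(\psi,\rho)$ serves for all $\lambda>0$.

*Proof.* By (3), both targets have the form $Q_f[g]$ with $g$ entire. Suppose a function $k$ satisfies
$$\mathbb E\,k(au)=g(u)\ \text{ on }(0,1],\qquad |k(u)|+|uk'(u)|\le\kappa u^{-\gamma}\ \text{ on }(0,\tfrac32],$$
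with $0<\gamma<\frac12$. Consider the estimator $\frac1M\sum_jW_2(k(|x-x'|);y_j)$. Its mean is $\mathbb E\,Q_f[k(a\,\cdot)]=Q_f[g]$.

The kernel has $L^2(I^2)$ norm at most $C_\gamma\kappa$. The map $a\mapsto Q_f[k(a\,\cdot)]$ has Lipschitz constant at most $C_\gamma\kappa\|f\|_2^2$. Lemma 2.2 and the law of total variance therefore give (6) with constant $C_\gamma\kappa$.

It remains to choose $k$. If $g(u)=\sum g_nu^n$, take
$$k(u)=\sum_n\frac{g_n}{\mu(n)}u^n .$$
Since $\mu(n)\ge1$, we may use $\gamma=\frac14$ and $\kappa=2\sum(n+1)|g_n|(\frac32)^n$. Under (7), keep this choice for $\lambda\le1$. For $\lambda>1$ take
$$k(u)=\int\frac{w_-(v)}{\mu(-\gamma+iv)}(\lambda u)^{-\gamma+iv}dv .$$
By Lemma 2.1 it has both required properties, with $\kappa\le C\lambda^{-\gamma}$. $\square$

**Remark 3.1.** If $a$ is uniform on $[1-d,1+d]$, then
$$\mu(s)=\frac{(1+d)^{s+1}-(1-d)^{s+1}}{2d(s+1)}.$$
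Thus $|\mu(s)|\ge3/(4|s+1|)$ on the line $\operatorname{Re}s=-\frac14$, and (7) holds. The papers [2, 3] omit the factor $1/a_j$ in $h_j$. For that normalization, replacing $\mu(s)$ by $\mu(s+2)$ in the proof gives the same bound.

The next proposition, proved in Appendix B, shows that (6) is minimax optimal over $\|f\|_2\le1$ when $\sigma\ge1$ and $M\ge\sigma^4$.

**Proposition 3.2.** Fix $\rho$ and $\lambda$. For all $\sigma\ge1$ and $M\geq 1$ there are two instances of Model 1, with dilation law $\rho$ and $\|f\|_2\le1$, with the following property. In one of them, any given estimator of $(Sf)(\lambda)$ errs by at least $c\min(1,\sigma^2/\sqrt M)$ with probability at least $\frac14$. Here $c>0$ does not depend on $\sigma$ or $M$.

The same holds for $Pf$ in the supremum norm on a fixed interval, and for $f$ in $L^2$ modulo translation.

## 4 Unbiasing for an unknown dilation distribution

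We now assume only Model 1. In particular, $\tau$ need not be symmetric, and $t$ may depend on $\tau$.

### 4.1 The estimator and the main result

Call $(f,\rho)$ *admissible* if $f\in L^2$ is real, $\rho$ is a law on $[\frac12,\frac32]$ with mean one, and $a\cdot\operatorname{diam}\operatorname{supp}f\le1$ for $\rho$-almost every $a$. For such a pair let $\Phi(f,\rho)=(G,J,F)$, where
$$G(s)=\mu(s)q_f(s),\qquad J(j,k)=2^{-j-k}\mu(j+k)b_f(j,k),\qquad F(s,s')=\mu(s+s')q_f(s)q_f(s').$$
Let $m$ be the finite measure on $H$ with area density $\langle s\rangle^{-4}$. We regard $\Phi$ as an element of the separable Hilbert space $L^2(m)\oplus\ell^2\oplus L^2(m\otimes m)$.

In Model 1 the three components are the expectations of $q_h(s)$, $2^{-j-k}b_h(j,k)$ and $q_h(s)q_h(s')$. These are forms in $h$ of degrees two, three and four. The kernels $|x-x'|^s$, $s\in H$, are bounded in $L^2(I^2)$. Averaging the statistics of Section 2.3 over the sample therefore gives an unbiased estimator $\Phi_M$ with
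$$\mathbb E\|\Phi_M-\Phi(f,\rho)\|^2\le C(1+\|f\|_2^2+\sigma^2)^4/M.\tag{8}$$

Fix a sequence of admissible pairs whose images are dense in the range of $\Phi$. Define $(\tilde f,\tilde\rho)$ as the first pair in the sequence for which $\|\Phi(\tilde f,\tilde\rho)-\Phi_M\|$ is within $M^{-1/2}$ of its infimum. This estimator depends on the data alone.

**Theorem 4.1.** For every signal $f$ and every $\Omega>0$ there is a constant $C=C(f,\psi,\Omega)$ with the following property. For every law of $(t,\tau)$ allowed in Model 1, every $\sigma\ge0$ and every $M\ge1$,
$$\mathbb E\Big[\sup_{\lambda>0}|(S\tilde f)(\lambda)-(Sf)(\lambda)|^2\Big]\le C\,\frac{1+\sigma^8}{M}.$$
The same bound holds for the mean squares of
$$\sup_{|\omega|\le\Omega}|(P\tilde f)(\omega)-(Pf)(\omega)|\qquad\text{and}\qquad\inf_{c\in\mathbb R}\,\sup_{|\omega|\le\Omega}\big|e^{ic\omega}\widehat{\tilde f}(\omega)-\widehat f(\omega)\big| .$$
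With a constant $C(f,n)$, it also holds for the mean squared error of the $n$th moment of $\tilde\rho$.

The theorem follows from a deterministic stability estimate. We write $q=q_f$ and $b=b_f$, and put tildes on the objects associated with $(\tilde f,\tilde\rho)$.

**Proposition 4.2.** Fix $f\ne0$. There are constants $K$, $C$ and, for each $\epsilon>0$, $C_\epsilon$, depending otherwise only on $f$, such that the following holds. If $(f,\rho)$ and $(\tilde f,\tilde\rho)$ are admissible and $\delta=\|\Phi(\tilde f,\tilde\rho)-\Phi(f,\rho)\|$, then

- (a) $|\tilde\mu(z)-\mu(z)|\le Ce^{K\operatorname{Re}z}\delta$ for $\operatorname{Re}z\ge-\frac14$ and $|\operatorname{Im}z|\le1$;
- (b) $|\tilde q(s)-q(s)|\le C_\epsilon e^{\epsilon|\operatorname{Im}s|}\delta$ for $|\operatorname{Re}s|\le\frac14$.

The function $F$ has the product form found in Kotlarski's lemma [8] and in [7], now in the Mellin variable. Analyticity has been used to remove nonvanishing assumptions from that lemma, for example in [9]. What we need in addition is a Lipschitz bound whose loss is subexponential, so that the weights $w_\pm$ absorb it.

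We use two lemmas, proved in Appendix C. The first provides points where $q$ is not too small.

**Lemma 4.1.** Let $q\not\equiv0$ be bounded and holomorphic on $\operatorname{Re}s>0$.

- (i) There are points $s_n=x_n+in$, $n=0,1,\dots$, with $x_n>0$, $q(s_n)\ne0$, $x_n=o(n)$ and $\log|q(s_n)|=o(n)$.
- (ii) There is $K_0\geq0$ such that, whenever $x=\operatorname{Re}z\ge3$ and $|\operatorname{Im}z|\le1$, some real $s\in[\frac x3,\frac{2x}3]$ satisfies $|q(s)q(z-s)|\ge e^{-K_0x}$.

The second inverts the bispectrum. It uses a logarithmic derivative as in [10], taken along a complex circle so that $\widehat f$ is allowed to vanish.

**Lemma 4.2.** Given $f\ne0$ and $\Omega$, there are $R,\delta_0,C>0$ with the following property. Suppose $\tilde f\in L^2$ is real and compactly supported, and $|B\tilde f-Bf|\le\delta\le\delta_0$ on $\{(\omega,\xi)\in\mathbb C^2:|\omega|,|\xi|\le R+1\}$. Then
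$$\inf_{c\in\mathbb R}\,\sup_{-\Omega\le\omega\le\Omega}\big|e^{ic\omega}\widehat{\tilde f}(\omega)-\widehat f(\omega)\big|\le C\delta.$$

*Proof of Theorem 4.1.* By construction, $\delta\le2\|\Phi_M-\Phi(f,\rho)\|+M^{-1/2}$. In view of (8), it suffices to bound each error by $C\delta$.

For the wavelet invariants, apply (b) with $\epsilon=\theta/2$. Use the first formula in (4) when $\lambda\ge1$ and the second when $\lambda<1$. In each case the power of $\lambda$ has modulus at most one, so $\sup_\lambda|S\tilde f-Sf|\le C\delta$.

The moments are covered by (a). For integers $n\geq0$,
$$\tilde\mu(n)\big(\tilde q(n)-q(n)\big)=\tilde G(n)-G(n)+\big(\mu(n)-\tilde\mu(n)\big)q(n).$$
By (a), (2) and the pointwise bound (9) below, $|\tilde q(n)-q(n)|\le C^{n+1}\delta$. The same identity for $J$ gives $|\tilde b(j,k)-b(j,k)|\le C^{j+k+1}\delta$. Summing the series (5) shows that $P\tilde f-Pf$ and $B\tilde f-Bf$ are $O(\delta)$ on compact subsets of $\mathbb R$ and $\mathbb C^2$ respectively.

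Lemma 4.2 now gives the bound for $\widehat f$ when $\delta$ is below a threshold depending on $f$ and $\Omega$. Above that threshold the bound follows from $|\widehat{\tilde f}|^2=P\tilde f\le C(1+\delta)$ on $[-\Omega,\Omega]$. $\square$

### 4.2 Proof of Proposition 4.2

All constants depend only on $f$. The mean value property on discs of radius $\frac1{15}$ gives, for $\operatorname{Re}s,\operatorname{Re}s'\ge-\frac13$,
$$|(\tilde G-G)(s)|\le C\langle s\rangle^2\delta,\qquad |(\tilde F-F)(s,s')|\le C\langle s\rangle^2\langle s'\rangle^2\delta.\tag{9}$$
For $\delta>1$, part (a) follows from (2). We therefore assume $\delta\le1$ in Steps 1–3.

**Step 1: eliminating the signal.** For $|\operatorname{Im}s|,|\operatorname{Im}s'|\le2$, let
$$\Xi(s,s')=\frac{\mu(s+s')}{\mu(s)\mu(s')}.$$
By (2), $\Xi$ and $\tilde\Xi$ are holomorphic and bounded by $25\cdot2^{|\operatorname{Re}(s+s')|}$. Since $F=\Xi\cdot(G\otimes G)$,
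$$(\Xi-\tilde\Xi)\,G\otimes G=F-\tilde F+\tilde\Xi\,(\tilde G\otimes\tilde G-G\otimes G).$$
Using (9) and $|G|\ge|q|/5$, we obtain for $\operatorname{Re}s,\operatorname{Re}s'\ge-\frac13$
$$|q(s)q(s')|\,|(\Xi-\tilde\Xi)(s,s')|\le Ce^{\operatorname{Re}(s+s')}\delta.\tag{10}$$

**Step 2: part (a) on a rectangle.** Within the range of (10), choose a closed rectangle $\mathcal R\supset[-\frac14,3]+i[-1,1]$ and a closed disc $\Delta$ centered at $0$, so that $q$ has no zeros on either boundary. By (10) and the maximum principle in each variable, $|\Xi-\tilde\Xi|\le C\delta$ on $\mathcal R\times\Delta$.

Let $\ell=\log(\tilde\mu/\mu)$, using the branch that is real on the real axis. We have
$$\partial_{s'}\Xi(s,0)=\frac{\mu'(s)}{\mu(s)}-\mu'(0),$$
so Cauchy's estimate gives $|\ell'(s)-\ell'(0)|\le C\delta$ on $\mathcal R$. Both laws have mass one and mean one, so $\ell(0)=\ell(1)=0$. Integrating over $[0,1]$ gives $|\ell'(0)|\le C\delta$. Hence $|\ell|\le C\delta$ and $|\tilde\mu-\mu|\le C\delta$ on $\mathcal R$.

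**Step 3: part (a) on the half-strip.** Let $d=|\tilde\mu-\mu|$. For $x=\operatorname{Re}z\ge3$, choose $s$ by Lemma 4.1(ii) and put $s'=z-s$. The identity $\mu(z)=\Xi(s,s')\mu(s)\mu(s')$, together with (2) and (10), gives
$$d(z)\le C_0e^{(K_0+2)x}\delta+25\cdot4^x\big(d(s)+d(s')\big).$$
Take $K=\max(K_0+2,9)$, so that $50\cdot4^xe^{-Kx/3}\le\frac12$ for $x\ge3$. Take $C_1\ge2C_0$ large enough that $d(z)\le C_1e^{K\operatorname{Re}z}\delta$ on $\mathcal R$.

The real parts of $s$ and $s'$ lie in $[1,2x/3]$. If the last bound holds at $s$ and $s'$, it therefore holds at $z$. Induction over the ranges $x\le3(\frac32)^n$ proves (a).

**Step 4: part (b).** Let $\operatorname{Re}s\ge-\frac14$, $\operatorname{Re}s'\ge0$ and $|\operatorname{Im}(s+s')|\le1$. Then
$$\tilde\mu(s+s')\big[\tilde q(s)\tilde q(s')-q(s)q(s')\big]=(\tilde F-F)(s,s')+(\mu-\tilde\mu)(s+s')\,q(s)q(s').$$
By (2), (9) and (a),
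$$|\tilde q(s)\tilde q(s')-q(s)q(s')|\le C\big(\langle s\rangle^2\langle s'\rangle^2+e^{K\operatorname{Re}(s+s')}\big)\delta.\tag{11}$$
Here $\mu$ is evaluated only near the real axis. Its zeros and decay elsewhere play no role.

Take $s_n$ from Lemma 4.1(i) and set $\phi_n=\tilde q(s_n)/q(s_n)$. Let $|\operatorname{Re}s|\le\frac14$ and $n\le\operatorname{Im}s\le n+1$. Apply (11) with second argument $\bar s_n$ and first argument $s_n$, $s_{n+1}$ or $s$. After dividing by the corresponding values of $q$ at $s_n$ and $s_{n+1}$, we get
$$\big||\phi_n|^2-1\big|\le A_n\delta,\qquad|\phi_{n+1}\bar\phi_n-1|\le A_n\delta,\qquad|\tilde q(s)\bar\phi_n-q(s)|\le A_n\delta.\tag{12}$$
Here $A_n\ge1$ is a nondecreasing sequence that depends only on $f$ and satisfies $\log A_n=o(n)$. Since $s_0$ is real, (9) for $G$ and (a) also give $|\phi_0-1|\le A_0\delta$, after enlarging the sequence.

Suppose first that $A_n\delta\le\frac12$. For $k\le n$ we have $|\phi_k|^2\ge\frac12$ and
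$$|\phi_{k+1}-\phi_k|\,|\phi_k|=\big|\phi_{k+1}\bar\phi_k-|\phi_k|^2\big|\le2A_n\delta .$$
Thus $|\phi_n-1|\le(3n+1)A_n\delta$. The last inequality in (12) then gives $|\tilde q(s)-q(s)|\le C(n+1)A_n\delta$.

Suppose instead that $A_n\delta>\frac12$. By (2) and (9),
$$|\tilde q(s)|^2\le5|\tilde F(s,\bar s)|\le C\langle s\rangle^4(1+\delta),$$
so $|\tilde q(s)-q(s)|\le C(n+1)^2A_n\delta$.

This proves (b) for $\operatorname{Im}s\ge0$, and conjugation gives the rest. $\square$

### 4.3 Comparison

**Remark 4.1.** In contrast to (1), Theorem 4.1 has no error floor, uses no moments of $\tau$, and controls all scales at once. Its constant does not depend on the dilation distribution. At fixed noise level, it also improves the mean squared error $M^{-2/3}$ of [2, 3] to $M^{-1}$, in the normalization of [1].

**Remark 4.2.** Three limitations should be noted. Condition 2.1 excludes some wavelets allowed in [1], such as those with compactly supported Fourier transform. The dependence of the constant on $f$ is not explicit. Finally, the use of fourth moments produces the factor $\sigma^8$, where Theorem 3.1 has $\sigma^4$. The next section shows that order $\sigma^4$ samples nevertheless suffice for any fixed accuracy, under two further assumptions.

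## 5 Signal recovery at high noise

In this section $t$ and $\tau$ are independent. A *triple* $(f,\rho,\nu)$ consists of a real, compactly supported $f\in L^2$, a law $\rho$ on $[\frac12,\frac32]$ with mean one, and a compactly supported law $\nu$. It defines a random function $h$ through $(a,t)\sim\rho\otimes\nu$. Let $x_-$ and $x_+$ be the smallest and largest points of $\operatorname{supp}f$.

**Theorem 5.1.** Suppose $x_-<0<x_+$.

- (i) If a triple $(\tilde f,\tilde\rho,\tilde\nu)$ has the same moments $\mathbb Eh$ and $\mathbb E[h\otimes h]$ as $(f,\rho,\nu)$, then $\tilde f$ is a translate of $f$ and $\tilde\rho=\rho$.
- (ii) Let $\mathcal F\subset L^2[-1,1]$ be a compact set of real functions containing $f$, such as a Sobolev ball. There is an estimator $\check f$, depending only on $\mathcal F$ and the data, with the following property. For each $\epsilon>0$ there is $C=C(f,\mathcal F,\epsilon)$ such that, in Model 1 with $t,\tau$ independent,
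$$M\ge C(1+\sigma^4)\quad\Longrightarrow\quad\mathbb P\Big(\inf_c\|\check f(\cdot-c)-f\|_2>\epsilon\Big)\le\epsilon .$$

Proposition 3.2 with $\tau=0$ shows that the exponent $4$ cannot be lowered.

The proof tilts the law of $(a,t)$ toward $(a_+,t_+)$, the largest points of the supports of $\rho$ and $\nu$. Conditioning on extremes is also used in [11], for Kotlarski's lemma without dilations. Our tilting weights are not positive, since $f$ may oscillate arbitrarily near $x_+$. The main task is to control the resulting cancellation.

Let $D=\{\zeta\in\mathbb C:|\zeta-1|<\frac12\}$.

**Proposition 5.2.** Consider a triple with $f\neq0$ and $x_+>0$, and let $h_*(x)=a_+^{-1}f((x-t_+)/a_+)$. For every polynomial $p$, as $R\to\infty$,
$$\frac{\mathbb E\big[\int h(x)e^{R\zeta x}dx\cdot\int hp\big]}{\mathbb E\int h(x)e^{R\zeta x}dx}\longrightarrow\int h_*p\qquad\text{in area measure on }D.$$

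The proposition rests on the following lemma, proved in Appendix D. It says that near most points of modulus about $R$, a Laplace transform behaves like a single exponential over distances of order $\sqrt R$.

**Lemma 5.1.** Let $U(s)=\int e^{sx}\,d\pi(x)$, where $\pi$ is a finite signed measure on $(-\infty,0]$ whose support contains $0$. There are $\epsilon_R\to0$ and compact sets $\mathcal C_R\subset D$, with $\operatorname{area}(D\setminus\mathcal C_R)\to0$, such that:

- (i) on $\mathcal C_R$, the function $\alpha(\zeta)=U'(R\zeta)/U(R\zeta)$ has modulus and Lipschitz constant at most $\epsilon_R$;
- (ii) if $\zeta_0\in\mathcal C_R$ and $s_0=R\zeta_0$, then $|U(s_0)|\ge e^{-\epsilon_RR}$, and
$$V(s):=\frac{U(s)}{U(s_0)}e^{-\alpha(\zeta_0)(s-s_0)}\quad\text{satisfies}\quad|V(s)|\le e^{\epsilon_R|s-s_0|^2/R}\quad(\operatorname{Re}s>0).$$

Since $V(s_0)=1$, Montel's theorem and the maximum principle imply
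$$V(s_0+\sqrt R\,v)\to1\quad\text{locally uniformly in }v\in\mathbb C,\text{ uniformly in }\zeta_0\in\mathcal C_R.\tag{13}$$

*Proof of Proposition 5.2.* Absorb $a_+$ into $f$ and make an affine change of the variable $x$. This reduces the claim to the case $a_+=1$, $x_+=1$, $t_+=0$. The normalization $\mathbb Ea=1$ is not used in this proof. Put
$$T(z)=\mathbb Ee^{zt},\qquad N_j(z)=\mathbb E\Big[a^j\int f(x)e^{zax}dx\Big].$$
For $p=x^k$ and $z=R\zeta$, independence shows that the ratio in the proposition equals
$$\sum_{j=0}^k\binom kj\frac{T^{(k-j)}(z)}{T(z)}\,\frac{N_j(z)}{N_0(z)}\int x^jf(x)\,dx .$$
Apply Lemma 5.1 to $T$. For $\zeta\in\mathcal C_R$, part (i) and (13) give $T(z+w)/T(z)\to1$ uniformly on $|w|\le1$. Hence $T^{(i)}(z)/T(z)\to0$ in measure for every $i\ge1$. It remains to show that $N_j/N_0\to1$ in measure.

We use Ramanujan's formula [13, §18.3], valid for $\operatorname{Re}w>0$:
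$$e^w=\int_0^\infty\frac{w^s}{\Gamma(s+1)}\,ds+\int_0^\infty\frac{e^{-wu}}{u(\pi^2+\log^2u)}\,du .$$
The last integral has modulus at most one. Let $\varphi(s)=\int_0^1f(x)x^sdx$. For $\operatorname{Re}z>0$, the part of $f$ on $x<0$ contributes $O(1)$ to $N_j$, so
$$N_j(z)=\int_0^\infty\varphi(s)\mu(s+j)\frac{z^s}{\Gamma(s+1)}\,ds+O(1).\tag{14}$$

In the variables $\log x$ and $\log a$, both $\varphi$ and $\mu$ satisfy the hypothesis of Lemma 5.1. Let $\mathcal C$ be the intersection of their two sets $\mathcal C_R$. For $\zeta_0\in\mathcal C$, put
$$s_0=R\zeta_0,\qquad\alpha=\alpha_\varphi(\zeta_0)+\alpha_\mu(\zeta_0),\qquad z=s_0e^{-\alpha},\qquad Z=\varphi(s_0)\mu(s_0)e^{(1-\alpha)s_0}.$$
Then $|Z|\ge e^{R/2-o(R)}$, and $\operatorname{Re}z>0$ for large $R$.

The integrand in (14) decays faster than exponentially in the sector $|\arg s|\le\pi/6$. We may therefore rotate the path to the ray $s=s_0w$, $w>0$. Write $E(w)=w\log w-w+1$ and $\chi(s)=s^se^{-s}/\Gamma(s+1)$. By Stirling's formula, $\chi$ is bounded in the sector and asymptotic to $(2\pi s)^{-1/2}$. The rotated integral gives
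$$\frac{N_j(z)}Z=e^{j\alpha_\mu(\zeta_0)}\int_0^\infty V_\varphi(s_0w)\,V_\mu(s_0w+j)\,e^{-s_0E(w)}\chi(s_0w)\,s_0\,dw+o(1).$$

On $|w-1|\ge\frac12$ we have $E(w)\ge c(1+w)$. Also $|V_\varphi V_\mu|\le e^{o(R)(1+w)}$, because $\varphi$ and $\mu$ are bounded, their values at $s_0$ have modulus at least $e^{-o(R)}$, and $\alpha_\varphi,\alpha_\mu=o(1)$. Since $\operatorname{Re}s_0\ge R/2$, this range contributes $o(1)$.

On $|w-1|\le\frac12$ we have $E(w)\ge(w-1)^2/3$. Substitute $w=1+v/\sqrt R$. By Lemma 5.1(ii), the resulting integrand is dominated by $Ce^{-v^2/12}$ for large $R$. Along any sequence with $\zeta_0\to\zeta\in\overline D$, (13) and dominated convergence give the limit
$$\sqrt{\frac{\zeta}{2\pi}}\int e^{-\zeta v^2/2}dv=1.$$
Thus $N_j(z)/Z\to1$ for every $j$, uniformly in $\zeta_0\in\mathcal C$.

Finally, $z/R=\Theta(\zeta_0)$, where $\Theta(\zeta)=\zeta e^{-\alpha_\varphi(\zeta)-\alpha_\mu(\zeta)}$. By Lemma 5.1(i), the map $\Theta-\mathrm{id}$ has supremum norm and Lipschitz constant $o(1)$ on $\mathcal C$. So $\Theta(\mathcal C)$ lies within $o(1)$ of $D$ and has area at least $(1-o(1))\operatorname{area}(\mathcal C)$. It therefore covers all of $D$ except a set of area $o(1)$, and $N_j/N_0\to1$ in measure. $\square$

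*Proof of Theorem 5.1.* (i) The second moment is nonzero, so $\tilde f\ne0$. After reflecting both triples if necessary, $\tilde x_+>0$. The hypothesis ensures that $x_+>0$ in either orientation. By Proposition 5.2, $h_*$ and $\tilde h_*$ have the same integrals against polynomials, so they are equal.

Thus $\tilde f$ is a translate of $c^{-1}f(\cdot/c)$ for some $c>0$, and $\tilde q(s)=c^sq(s)$. Equality of the second moments gives $\mu q=\tilde\mu\tilde q$, and hence $\mu(s)=c^s\tilde\mu(s)$. Setting $s=1$ gives $c=1$. It follows that $\tilde\rho=\rho$.

(ii) Since $x_-<0<x_+$, Model 1 forces $t\in I$. Consider all triples with signal in $\mathcal F$ and translation law supported in $I$. With the weak topology on laws, they form a compact metric space. Define
$$\Psi=\Big(4^{-j}\,\mathbb E\!\int hx^j,\ \ 4^{-j-k}\,\mathbb E\Big[\int hx^j\int hx^k\Big]\Big)_{j,k\geq0}\in\ell^2 .$$
Each coordinate is continuous on this space. Every $h$ is supported in $[-2,2]$, so the coordinates decay geometrically and uniformly. Hence $\Psi$ is continuous. It also determines the first two moments of $h$.

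By (i) and compactness, there is $\delta_1>0$ such that, for all $\rho$ and $\nu$,
$$\|\Psi(\tilde f,\tilde\rho,\tilde\nu)-\Psi(f,\rho,\nu)\|<\delta_1\quad\Longrightarrow\quad\inf_c\|\tilde f(\cdot-c)-f\|_2\le\epsilon.$$
Lemma 2.2 with $n=1,2$ gives an estimator of $\Psi$ with mean squared error at most $C(1+\sigma^4)/M$. Define $\check f$ by minimum distance as in Section 4.1. Chebyshev's inequality completes the proof. $\square$

## 6 Conclusion

The bias in (1) is not intrinsic to noisy dilation MRA. It can be removed exactly for any known dilation distribution. When the distribution is unknown, it can be learned together with the signal, and the wavelet invariants can still be estimated at the parametric rate over all scales. This answers the questions from [1] and [3] recalled in the introduction, in the normalization of Model 1.

Two problems remain open. We do not know whether the factor $\sigma^8$ in Theorem 4.1 can be lowered while keeping the rate $M^{-1}$; Theorem 5.1 attains $\sigma^4$ without an explicit dependence on the accuracy. Also, the estimators of Sections 4 and 5 are defined by nonconvex minimization, and we make no claim about their computational cost.

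## Appendix A. Properties of the invariants

*Proof of Lemma 2.1.* Consider $e^{\gamma x}r(e^x)$ and $e^{-\gamma x}(r(e^x)-1)$. By Condition 2.1 and $r(0)=1$, both functions are holomorphic on $|\operatorname{Im}x|\le\theta$ and decay exponentially there as $\operatorname{Re}x\to\pm\infty$. Shifting the contour shows that their Fourier transforms are $O(e^{-\theta|v|})$. Fourier inversion at $x=\log u$ gives the two formulas. $\square$

*Proof of Lemma 2.2.* If $K$ is the indicator of a product of pairwise disjoint intervals $A_1,\dots,A_n$, set $W_n(K;y)=\prod_i\int_{A_i}y$. Extend this linearly. Such kernels span a dense subspace of $L^2(I^n)$.

Symmetrizing $K$ leaves $W_n$ unchanged and does not increase the norm, so take $K$ symmetric. Expanding $y=h+\varepsilon$ gives
$$W_n=\sum_{j=0}^n\binom nj\sigma^jI_j(K_j).$$
Here $I_j$ is the $j$-fold Wiener–Itô integral, and $K_j$ is $K$ integrated against $n-j$ copies of $h$. Given $h$, the terms are orthogonal, and those with $j\ge1$ are centered. Moreover [12],
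$$\mathbb E\big[|I_j(K_j)|^2\mid h\big]=j!\|K_j\|_2^2\le j!\|h\|_2^{2(n-j)}\|K\|_2^2.$$
Since $\binom njj!\le n!$, the assertions follow for these kernels.

For general $K$, fix approximating kernels with summable $L^2$ errors. Their statistics converge almost surely and in $L^2$ under every instance of the model. The limit defines $W_n$. $\square$

## Appendix B. Supporting results: lower bound

*Proof of Proposition 3.2.* We use the moment expansion of the $\chi^2$ divergence, as in [4, 6].

Fix a smooth even function $g\ge0$ supported in $[-\frac1{20},\frac1{20}]$ with $\|g\|_2=\frac12$. Let
$$\nu_p=(\tfrac12+p)\delta_{1/10}+(\tfrac12-p)\delta_{-1/10},\qquad f_p=\nu_p*g.$$
Take $p=\frac14$ and $p'=p+\epsilon$ with $0<\epsilon\le\frac14$. In both instances let $t=at'$, with $t'$ independent of $a$. The first instance has signal $f_p$ and $t'\sim\nu_{p'}$. The second has signal $f_{p'}$ and $t'\sim\nu_p$.

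In both, $h$ is supported in $I$ and $\|h\|_2\le1$. The mean $\bar h$ is also the same in both, since it is the average dilate of $\nu_p*\nu_{p'}*g$.

Let $\Delta_n$ be the difference between the two tensors $\mathbb E(h-\bar h)^{\otimes n}$. Then $\Delta_0=\Delta_1=0$. Changing the signal moves $h$ by at most $2\epsilon$, and changing the law of $t'$ moves mass $\epsilon$. Hence $\|\Delta_n\|_2\le(n+2)2^n\epsilon$.

Let $L,L'$ be the likelihood ratios of one observation with respect to the law of $\bar h+\varepsilon$. By Jensen's inequality, $L,L'\ge e^{-2}$. Under the reference law, the likelihood ratios of two fixed shifts $u,u'$ have inner product $e^{\langle u,u'\rangle/\sigma^2}$. Expanding this exponential gives
$$\chi^2\le e^2\,\mathbb E(L-L')^2=e^2\sum_{n\ge2}\frac{\|\Delta_n\|_2^2}{n!\,\sigma^{2n}}\le\frac{C\epsilon^2}{\sigma^4}.$$
Choose $\epsilon=c\min(1,\sigma^2/\sqrt M)$ with $c$ small. The two laws of the full sample are then within total variation distance $\frac12$.

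On the other hand,
$$(Pf_{p'}-Pf_p)(\omega)=4(p'^2-p^2)\sin^2(\omega/10)\,(Pg)(\omega)\ge2\epsilon\sin^2(\omega/10)\,(Pg)(\omega).$$
Since $\widehat g$ has isolated zeros, the two values of $(Sf)(\lambda)$ differ by at least a constant times $\epsilon$. So do the power spectra on any fixed interval. So do the signals modulo translation, because $\big||\widehat f_p|-|\widehat f_{p'}|\big|\le\|f_p-f_{p'}(\cdot-c)\|_2$ for every $c$. Le Cam's two-point argument completes the proof. $\square$

## Appendix C. Supporting results: unknown dilation distribution

We use the canonical factorization in a half-plane [14, Chapter VI]. Let $U\not\equiv0$ be holomorphic with $|U|\le1$ on $\operatorname{Re}s>0$, and let $z_k$ be its zeros. Then, for $s=x+iy$,
$$-\log|U(s)|=\beta x+u(s),\qquad u(s)=\sum_k\log\Big|\frac{s+\bar z_k}{s-z_k}\Big|+\int\frac{x\,d\varpi(v)}{x^2+(y-v)^2}.\tag{15}$$
Here $\beta\ge0$, $\varpi$ is a positive measure, and
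$$\sum_k\frac{\operatorname{Re}z_k}{1+|z_k|^2}+\int\frac{d\varpi(v)}{1+v^2}<\infty.$$
Every term in $u$ is nonnegative.

**Lemma C.1.** The function
$$\kappa(R)=\sup_{|y|\le R}R^{-3}\int_0^Rx\,u(x+iy)\,dx$$
is bounded on $R\ge1$ and tends to zero as $R\to\infty$.

*Proof.* Let $|y|\le R$. The Poisson kernel satisfies
$$R^{-3}\int_0^R\frac{x^2\,dx}{x^2+(y-v)^2}\le\min\big(R^{-2},(y-v)^{-2}\big)\le\frac5{R^2+v^2}.$$
A zero $z$ with real part $\xi$ contributes $\frac12\log(1+4x\xi/|s-z|^2)$ to $u$. If $|z|\ge3R$, this is at most $8x\xi/|z|^2$. If $|z|<3R$, bound it by $\log|(x+\xi)/(x-\xi)|$ and use
$$\int_0^Rx\log\Big|\frac{x+\xi}{x-\xi}\Big|dx=\xi^2\int_0^{R/\xi}w\log\Big|\frac{w+1}{w-1}\Big|dw\le C\xi R.$$
The last inequality holds because the integrand is integrable near $w=1$ and bounded elsewhere. Therefore
$$\kappa(R)\le C\sum_k\frac{\operatorname{Re}z_k}{R^2+|z_k|^2}+5\int\frac{d\varpi(v)}{R^2+v^2},$$
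and dominated convergence applies. $\square$

*Proof of Lemma 4.1.* Apply (15) to $U=q/\sup|q|$.

(i) For $n\ge1$ let $\epsilon_n=\min\{1,(\kappa(n)+1/n)^{1/3}\}$. Averaging against $x\,dx$ gives a point $x_n\in(0,\epsilon_nn]$ with
$$u(x_n+in)\le2n\kappa(n)/\epsilon_n^2=o(n).$$
Since $x_n=o(n)$, (15) gives $\log|q(s_n)|=o(n)$. For $n=0$, take any $x_0>0$ with $q(x_0)\ne0$.

(ii) Lemma C.1 gives
$$\int_{x/3}^{2x/3}\big(u(s)+u(z-s)\big)\,ds\le6\kappa(x)x^2.$$
So some $s$ in this interval has $u(s)+u(z-s)\le18\kappa(x)x$. Now use (15) and the boundedness of $\kappa$. $\square$

*Proof of Lemma 4.2.* Write $g=\widehat f$ and $\tilde g=\widehat{\tilde f}$. Both functions are entire. Choose $\xi_0>0$ with $g(\xi_0)g(2\xi_0)\ne0$. Then choose $R>\Omega+2\xi_0$ so that $(Bf)(\omega,\xi_0)\ne0$ on the circle $|\omega|=R$. For small $\delta_0$, the same is true of $B\tilde f$. We have
$$\frac{(\partial_\omega-\partial_\xi)Bf}{Bf}=\frac{g'(\omega)}{g(\omega)}-\frac{g'(\xi)}{g(\xi)}.$$
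Let $c=(\tilde g'/\tilde g-g'/g)(\xi_0)\in\mathbb C$. By Cauchy's estimates, the logarithmic derivative of $e^{-c\omega}\tilde g/g$ is $O(\delta)$ on the circle.

Integrating along the circle gives $\tilde g=Ae^{c\omega}g_1$, where $A\ne0$, $g_1$ is entire, and $|g_1-g|\le C\delta$ on the circle. The maximum principle extends this bound to the disc.

It remains to control $A$ and $\operatorname{Re}c$. Since $\tilde g(-\xi_0)=\overline{\tilde g(\xi_0)}$, and likewise for $g$,
$$(A/\bar A)\,e^{-2\xi_0\operatorname{Re}c}=1+O(\delta).$$
Thus $\operatorname{Re}c=O(\delta)$ and $A/\bar A=1+O(\delta)$. Comparing the bispectra at $(\xi_0,\xi_0)$ gives $A^3=1+O(\delta)$. Hence $A^2=|A|^2A/\bar A=1+O(\delta)$, and so $A=1+O(\delta)$. It follows that $|e^{-i\omega\operatorname{Im}c}\tilde g-g|\le C\delta$ on $[-\Omega,\Omega]$. $\square$

## Appendix D. Supporting results: high noise

*Proof of Lemma 5.1.* We use the sliding paraboloid method from elliptic regularity theory [15, 16].

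Normalize so that $|U|\le1$ on the right half-plane. In (15) we must have $\beta=0$. Otherwise $e^{\beta s}U(s)$ would be bounded, and the Paley–Wiener theorem would force $\pi$ to vanish near $0$.

Let $u_R(\zeta)=R^{-1}\log|U(R\zeta)|$. This function is subharmonic and nonpositive. Lemma C.1 gives
$$\int_D|u_R|\le16\kappa(2R)\to0.$$

Fix a small $\epsilon>0$ and let $D_\epsilon=\{|v-1|\le\frac12-2\epsilon\}$. For large $R$, every disc of radius $\epsilon/2$ centered in $D_\epsilon$ contains a point where $u_R>-\epsilon^3/2$. So for each $v\in D_\epsilon$, the function $u_R(\zeta)-\epsilon|\zeta-v|^2$ attains its maximum over the half-plane. Every maximizer $\zeta_0$ satisfies
$$|\zeta_0-v|<\epsilon,\qquad u_R(\zeta_0)>-\epsilon^3.$$
Let $\mathcal C\subset D$ be the compact set of all these maximizers.

*Pointwise bounds.* Near $\zeta_0$, the function $u_R$ is the real part of a holomorphic function with derivative $\alpha$. The first and second order conditions for a maximum give
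$$\overline{\alpha(\zeta_0)}=2\epsilon(\zeta_0-v),\qquad|\alpha'(\zeta_0)|\le2\epsilon.$$
In particular $|\alpha|\le2\epsilon^2$ on $\mathcal C$. Maximality can be rewritten as
$$u_R(\zeta)\le P_0(\zeta):=u_R(\zeta_0)+\operatorname{Re}\big[\alpha(\zeta_0)(\zeta-\zeta_0)\big]+\epsilon|\zeta-\zeta_0|^2 .$$
Multiplying by $R$ and exponentiating gives (ii), with $\epsilon$ in place of $\epsilon_R$.

*Area.* The map $\zeta\mapsto\zeta-\overline{\alpha(\zeta)}/(2\epsilon)$ is smooth near $\mathcal C$ and sends $\mathcal C$ onto $D_\epsilon$. On $\mathcal C$ its Jacobian is $1-|\alpha'|^2/(4\epsilon^2)\in[0,1]$. The area formula gives $\operatorname{area}(\mathcal C)\ge\operatorname{area}(D_\epsilon)$.

*Lipschitz bound.* Let $\zeta_0,\zeta_1\in\mathcal C$ be at distance $d>0$. If $d>\frac14$, then $|\alpha(\zeta_0)-\alpha(\zeta_1)|\le16\epsilon^2d$.

Suppose $d\le\frac14$, and let $P_0,P_1$ be the two paraboloids. The difference $P_1-P_0$ is affine, nonnegative at $\zeta_0$ and nonpositive at $\zeta_1$. Let $\Lambda$ be the length of its gradient. On the circle of radius $2d$ about $\zeta_0$ we then have $P_1-P_0\le\Lambda d(1+2\cos\vartheta)$, where $\vartheta$ is the angle from the gradient direction.

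This circle lies in the half-plane, and $u_R\le\min(P_0,P_1)$. The submean inequality therefore gives
$$u_R(\zeta_0)\le u_R(\zeta_0)+4\epsilon d^2-c\Lambda d,\qquad c=\frac1{2\pi}\int_0^{2\pi}\max(0,-1-2\cos\vartheta)\,d\vartheta>0 .$$
Hence $\Lambda\le C\epsilon d$, and $|\alpha(\zeta_0)-\alpha(\zeta_1)|\le2\epsilon d+\Lambda\le C\epsilon d$.

Letting $\epsilon$ tend to zero sufficiently slowly as $R\to\infty$ proves the lemma. $\square$
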